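# A Convergence Law for Bounded Linear Temporal Logic on Large Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical Model Checking, Temporal Logic, Reaction Networks, Fluid Limits, Logical Limit Laws

**Abstract**

A large stochastic reaction network follows its rate equations closely. One might therefore expect the probability of a Bounded Linear Temporal Logic (BLTL) formula to approach 0 or 1, as the equations dictate. This is false in general, and we ask whether the probability has a limit at all. We prove that it does, for every mass-action network and every formula, under three conditions: the initial concentrations are positive rationals lying off the thresholds of the formula, the rate equations do not blow up within its time horizon, and the system size runs through the multiples of a suitable integer. Nesting is unrestricted, and thresholds may be met tangentially or simultaneously. We describe the limit, and we give a fragment of BLTL for which the rate equations are right when threshold crossings are generic. Outside this fragment, a single reaction already produces every rational limit in [0,1], and computing the limit is #P-hard.

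# 1 Introduction

Statistical Model Checking is used on biochemical models that are too large for numerical analysis. Jha et al. [9] write properties in BLTL, evaluate them on simulated traces, and apply a sequential Bayesian test to decide whether the satisfaction probability is at least θ. Some of their models contain very many molecules: one property compares a count with $1.4\cdot10^7$. At such sizes, concentrations stay close to the solution of an ordinary differential equation (ODE) [10].

Fix a network and a formula $\phi$ about concentrations, and let $p_N(\phi)$ be the satisfaction probability at system size $N$. *Does $p_N(\phi)$ converge as $N\to\infty$, and to what?*

Convergence of trajectories does not settle this, for two reasons. A count may cross a threshold several times before leaving it, and a formula can detect those crossings. Also, the semantics of [9] evaluates subformulas only when a reaction fires. Nested time bounds can then compare waiting times of order $1/N$ in distant parts of a trace. Neither effect disappears as $N$ grows.

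Under the assumptions of Section 3.1, we obtain the following:

- A convergence law: $p_N(\phi)$ has a limit for every network and every formula.
- A description of the limit in terms of Gaussian ordering probabilities and numbers algebraic over finitely many reaction rates.
- A zero-one law for formulas that use each threshold with one polarity, when the crossings are generic.
- The exact set of limits for a single birth reaction and a single predicate, and #P-hardness of computing them.
- An example in which an independent reaction, on a species absent from the formula, changes the limit.

# 2 Background and Related Work

A mass-action network has finitely many reactions $\rho$. Each has a reactant vector $r_\rho$, an integer change vector $\nu_\rho$ and a rate constant $\kappa_\rho>0$. At size $N$ and with counts $X$, reaction $\rho$ fires at rate
$$\kappa_\rho N^{1-|r_\rho|}\prod_i X_i(X_i-1)\cdots(X_i-r_{\rho i}+1).$$
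Write $x^N=X/N$ and $a_\rho(x)=\kappa_\rho\prod_i x_i^{r_{\rho i}}$. Both $x^N$ and the solution $x(t)$ of the ODE $\dot x=\sum_\rho\nu_\rho a_\rho(x)$ start at $x_0$.

We use Kurtz's central limit theorem [10], [6, Ch. 11]. If $x$ exists on $[0,H]$, then $\sqrt N(x^N-x)$ converges in distribution on $[0,H]$ to the continuous Gaussian process
$$V(t)=\sum_\rho\int_0^t\Phi(t,u)\,\nu_\rho\sqrt{a_\rho(x(u))}\,d\beta_\rho(u).\tag{1}$$
Here $\Phi$ is the fundamental matrix of the linearized ODE, and the $\beta_\rho$ are independent Brownian motions. Explosion before time $H$ has probability $o(1)$ and will be ignored. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 2.1 The Logic

BLTL formulas are built from True and predicates $x_i\sim v$, with $\sim\in\{\ge,\le,=\}$ and $v\in\mathbb Q$, using $\neg,\wedge,\vee$ and $\mathbf U^t$ for $t\in\mathbb Q_{\ge0}$. As usual, $\mathbf F^t\psi=\text{True}\,\mathbf U^t\psi$ and $\mathbf G^t\psi=\neg\mathbf F^t\neg\psi$.

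Let $0=T_0<T_1<\cdots$ be the times at which a trace enters its successive states. Following [9], $\psi_1\mathbf U^t\psi_2$ holds at position $i$ if there is $j\ge i$ with $T_j-T_i\le t$ such that $\psi_2$ holds at $j$ and $\psi_1$ holds at $i,\dots,j-1$. We evaluate predicates on $x^N$, and $p_N(\phi)$ is the probability that $\phi$ holds at position 0. This event depends only on the trace up to time $\#(\phi)$, the largest nested sum of time bounds [9, App. A].

The *ODE verdict* is obtained by applying the same rules to $x(t)$, with every real time counted as a position.

## 2.2 Existing Limit Theorems

The closest results concern approximate Model Checking of population models. Bortolussi and Hillston [4] prove fluid limits for Continuous Stochastic Logic properties of a single agent in a large population. Bortolussi, Cardelli, Kwiatkowska and Laurenti [3] treat properties of the whole population by a Gaussian approximation, but exclude nested operators. Robustness arguments [7] apply to nested formulas that hold or fail with a margin. In the two examples of Sections 4.1 and 4.3, the margin is zero throughout an open set of parameters.

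Ikeda, Yamagata and Kihara [8] study time discretization for continuous stochastic processes. They prove convergence to the continuous semantics for a fragment without nesting, and give a nested counterexample. The sensitivity of event-based semantics to additional sample points is also known [2]. To our knowledge, no earlier result gives a limit for arbitrary nested formulas about a large population.

Our logical ingredients have precedents. Lynch [12] proved convergence laws for random words, and limit laws for temporal logics on random transition systems appear in [11]. We encode a bounded trace as a word by the stacking construction of Ouaknine, Rabinovich and Worrell [15]. The resulting word superposes dependent parts of one trajectory, and its alphabet changes at random positions. Our main task is to find its distribution near those positions.

# 3 The Convergence Law

## 3.1 Assumptions, Thresholds and Contacts

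Let $d_i=\gcd_\rho\nu_{\rho i}$. We assume throughout:

- **(A1)** The vector $x_0$ is rational and strictly positive, and $x_{0i}\ne v$ for every predicate $x_i\sim v$ of $\phi$.
- **(A2)** The ODE solution exists on $[0,\#(\phi)]$.
- **(A3)** $N$ runs through the integers for which $Nx_0$ is integral and $N(x_{0i}-v)\in d_i\mathbb Z$ for every predicate with $d_i\neq0$.

The sizes in (A3) are the multiples of a fixed integer. Some such condition is necessary, since the truth of $\mathbf F^1(x_i=v)$ depends on whether the count $Nv$ is reachable.

All states lie in $x_0+S$, where $S$ is the span of the $\nu_\rho$. Each predicate is a sign condition on a function $f=x_i-v$. Discard the functions that are constant on $x_0+S$, and keep one from each class of functions that are proportional there. We call those that remain *thresholds*.

A *contact* is a pair $(f,\tau)$ with $f(x(\tau))=0$. The function $f(x(t))$ is analytic and nonzero at 0. Hence its zeros are isolated, and near each one
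$$f(x(t))=c\,(t-\tau)^m\,(1+O(t-\tau)),\qquad c\ne0.$$
We call $m$ the *order* of the contact and $\zeta=\nabla f\cdot V(\tau)/c$ its *fluctuation*.

Fix a rational $H>\#(\phi)$ that lies in the interval of existence and is not a contact time. Choose the time unit so that $H$ and all bounds in $\phi$ are integers. From now on we consider only the finitely many contacts in $(0,H)$. They are *generic* if all have order 1 and their times, together with 0, are pairwise incongruent modulo 1.

## 3.2 Existence and Form of the Limit

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the finitely many rates $a_\rho(x(t))$, where $t\in[0,H]$ is congruent modulo 1 to 0 or to a contact time.

**Theorem 1 (Convergence law)** *Under (A1)–(A3), $p_N(\phi)$ converges. The limit is a finite sum*
$$\lim_N p_N(\phi)=\sum_\pi w_\pi R_\pi .\tag{2}$$
*The $w_\pi$ are the probabilities of a partition into events determined by the relative order of 0 and the Gaussian fluctuations. Each $R_\pi\in[0,1]$ is algebraic over $\mathbb K$. If the contacts are generic, the sum has one term, so the limit is algebraic over $\mathbb K$. (The proof is in Appendices A–C.)*

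The proof has three steps. First, the verdict is written as a product in a finite monoid, in which long stretches without threshold crossings cancel. Second, the factors that remain are located at the ends of the stacked word and at the first and last visits to each threshold. Third, a rearrangement argument shows that these factors are asymptotically independent functionals of random walks. Rearrangement is useful because last visits, and times shifted backwards from a crossing, are not stopping times.

Theorem 1 also describes the test of [9] on large systems. For a fixed prior and fixed test parameters, the probability of a given answer after a given number of samples is a polynomial in $p_N(\phi)$, so it converges too.

## 3.3 When the ODE Verdict Is Right

Call $\phi$ *unate* if it has no equality predicates and each threshold $f$ can be oriented so that every predicate on it is either $f\ge0$ under an even number of negations or $f\le0$ under an odd number.

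**Theorem 2 (Zero-one law)** *Assume (A1)–(A3) and generic contacts. If $\phi$ is a Boolean combination of unate formulas, then $p_N(\phi)$ tends to 1 when the ODE verdict is true and to 0 otherwise. (The proof is in Appendix D.)*

# 4 Case Studies

## 4.1 Staying Above a Threshold

Take $X\to2X$ and $X\to\emptyset$ with rate constants $\kappa_+>\kappa_-$, and let $x_0=1$ and $q=(x\ge2)$. For $t>\ln2/(\kappa_+-\kappa_-)$, consider
$$\mathbf G^t(\neg q\vee\mathbf G^1q),$$
which says that activation persists. The ODE verdict is true.

The jump chain is a simple random walk. After first reaching $2N$, it returns to $2N-1$ with probability $\kappa_-/\kappa_+$. If it returns, it does so w.h.p. in time $o(1)$. The limit is therefore $1-\kappa_-/\kappa_+$. This shows that Theorem 2 needs its polarity condition.

## 4.2 A Single Reaction

Repeated crossings are not the only cause of failure. Take $\emptyset\to X$ with rate constant 1 and $x_0=1$, so that the count is increasing. Put $q=(x\ge n+2)$ and
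$$\psi_{ij}=\mathbf F^{n+2}\big(\mathbf F^jq\wedge\neg\mathbf F^{j-i}\mathbf F^iq\big),\qquad1\le i<j\le n.$$
These formulas are unsatisfiable in continuous time, where $\mathbf F^{j-i}\mathbf F^i=\mathbf F^j$.

Let $\tau_N$ be the time at which $q$ becomes true, so that $\tau_N\to n+1$ in probability. Let $\xi_i$ be the wait from $\tau_N-i$ to the next reaction. At a reaction at time $u$:

- $\mathbf F^jq$ holds iff $u\ge\tau_N-j$;
- $\mathbf F^{j-i}\mathbf F^iq$ holds iff $u\ge\tau_N-j+\xi_i$.

Thus, whenever $n<\tau_N<n+2$,
$$\psi_{ij}\text{ holds}\iff\xi_j<\xi_i.\tag{3}$$

**Theorem 3** *For this network, consider formulas with a single predicate $x\ge v$, where $v>1$. Their limits are exactly the rationals in $[0,1]$. Every rational in $[0,1)$ is attained by a formula that is unsatisfiable in continuous time. Computing the limit from the formula is #P-hard. (The proof is in Appendix E.)*

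## 4.3 An Unobserved Reaction

For $n=2$, the formula $\psi_{12}$ has limit $1/2$. Now add a species $Z$ with initial concentration $z_0$, and a reaction $Z\to\emptyset$ with rate constant $\kappa$. This does not change the law of $X$, and $Z$ does not occur in the formula.

Given $\tau_N$, the earlier births occur at independent uniform times, and the deaths at independent exponential times. Hence $N\xi_2$ and $N\xi_1$ converge to independent exponential variables with rates $\lambda(1)$ and $\lambda(2)$, where $\lambda(t)=1+\kappa z_0e^{-\kappa t}$. By (3),
$$p_N(\psi_{12})\longrightarrow\frac{\lambda(1)}{\lambda(1)+\lambda(2)}.$$
For $\kappa=1$ and $z_0=100$, this is about 0.72. The extra reaction changes $P_{\ge0.6}(\psi_{12})$ from false to true at every sufficiently large size.

# 5 Conclusions and Future Work

Under (A1)–(A3), every BLTL formula has a limiting probability on a large mass-action network. The limit may differ from the ODE verdict, and it may depend on reactions that have no influence on the observed species. Theorem 2 gives conditions that exclude both effects.

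Assumption (A1) excludes species that are initially absent and trajectories that start on a threshold. Our thresholds also scale with $N$, so predicates on fixed small counts, which occur in several benchmarks of [9], are not covered. We leave the convergence law in these settings open.

# References

[1] S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

[2] D. Basin, F. Klaedtke, and E. Zălinescu. Algorithms for monitoring real-time properties. *Acta Informatica*, 55, 2018.

[3] L. Bortolussi, L. Cardelli, M. Kwiatkowska, and L. Laurenti. Central limit model checking. arXiv:1804.08744, 2018.

[4] L. Bortolussi and J. Hillston. Fluid model checking. In *CONCUR*, 2012. arXiv:1203.0920.

[5] J. Esparza, A. Kučera, and R. Mayr. Model checking probabilistic pushdown automata. *Logical Methods in Computer Science*, 2(1), 2006.

[6] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

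[7] G. E. Fainekos and G. J. Pappas. Robustness of temporal logic specifications for continuous-time signals. *Theoretical Computer Science*, 410(42), 2009.

[8] M. Ikeda, Y. Yamagata, and T. Kihara. On the metric temporal logic for continuous stochastic processes. arXiv:2308.00984, 2023.

[9] S. K. Jha, E. M. Clarke, C. J. Langmead, A. Legay, A. Platzer, and P. Zuliani. Statistical model checking for complex stochastic models in systems biology. Technical Report CMU-CS-09-110, 2009.

[10] T. G. Kurtz. Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *Journal of Applied Probability*, 8, 1971.

[11] M. Lopuhaä-Zwakenberg. Towards realistic large random models of labeled transition systems and their 0-1 laws. arXiv:2607.15029, 2026.

[12] J. F. Lynch. Convergence laws for random words. *Australasian Journal of Combinatorics*, 7, 1993.

[13] R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.

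[14] M. F. Neuts. *Matrix-Geometric Solutions in Stochastic Models*. Johns Hopkins University Press, 1981.

[15] J. Ouaknine, A. Rabinovich, and J. Worrell. Time-bounded verification. In *CONCUR*, 2009.

[16] M. P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control*, 8, 1965.

# Appendices

## A Traces as Words

For a threshold $f=x_i-v$, define the *counter* $Y_f=Nf(x^N)/d_i$. By (A3) it is an integer, and its possible jumps have gcd 1. Let $J$ bound the absolute jumps of all counters. The *label* of a state is the vector of signs of its counters. It determines the truth of every predicate.

Suppose reaction $\rho$ fires at time $k+u$, where $k\in\{0,\dots,H-1\}$ and $0\le u<1$. We call $k$ its *strip*, $u$ its *phase*, and $(k,\rho)$ its *move*. Its *letter* consists of $k$ and the label of the state entered. Almost surely the phases are distinct and nonzero. Listing the reactions by increasing phase gives a sequence of moves and a word $W$ of letters.

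**Lemma 1** *There are a finite aperiodic monoid $M$, a morphism $\eta$ from words to $M$, and a set $M_\phi\subseteq M$, all independent of $N$, such that the trace satisfies $\phi$ iff $\eta(W)\in M_\phi$.*

**Proof.** Prefix $W$ by the fixed letter of the initial state, in strip 0. Consider two positions with times $T,T'$ and strips $k,k'$. For an integer $t$, we have $T'-T\le t$ iff either $k'-k<t$, or $k'-k=t$ and the position of $T'$ does not come after that of $T$ in the word.

So the time order and all time constraints are definable from the letters and their order. As $H>\#(\phi)$, the semantics of $\phi$ becomes a first-order sentence about the word. Every first-order language is recognized by a finite aperiodic monoid, that is, one without nontrivial subgroups [13, 16]. The fixed first letter can be absorbed into the accepting set. ∎

**Lemma 2** *Every submonoid $M'\subseteq M$ contains an element $e$ such that $ege=e$ for all $g\in M'$.*

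**Proof.** Take an idempotent $e$ in the minimal ideal of $M'$. Then $eM'e$ is a group, which is trivial by aperiodicity. ∎

We call such an $e$ an *eraser* for $M'$.

## B The Trace Near Its Thresholds

Put $L=\lceil\log N\rceil$ and $B=L^{11}$. Fix $0<b<1/3$ with $b<1/(2m)$ for every contact order $m$. Fix a small $\varepsilon>0$, less than half of every nonzero distance among the contact times, 0 and $H$. By (A1), the trajectory is positive on $[0,H]$, so all $a_\rho$ are bounded away from 0 near it.

We first record a counting estimate. W.h.p., for every interval $I\subseteq[0,H]$ with $L^{10}\le N|I|\le B$, every $t\in I$ and every $\rho$,
$$\#\{\text{firings of }\rho\text{ in }I\}=N|I|\,a_\rho(x(t))\,(1+O(L^{-4})).\tag{4}$$
To see this, write the firing counts as time changes of unit Poisson processes. A Poisson count on an interval of length $\Omega(L^{10})$ has relative error above $L^{-4}$ with probability $e^{-\Omega(L^2)}$. Take a union bound over the $O(NB)$ relevant intervals with integer endpoints, and use that $\sup|x^N-x|\le N^{-1/3}$ w.h.p.

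### B.1 Zones

Let $U$ be uniform on $[0,1]$ and independent of the trace. Cut the phase interval $[0,1)$ at the points $(U+j)B/N$, $j\in\mathbb Z$. We call the pieces *columns*. A *block* is the part of one strip whose phases lie in one column. The *skeleton* consists of $U$ and the number of firings of each reaction in each block. It determines the state at the endpoints of every block.

A contact $(f,\tau)$ has two *sides*, $(\tau-\varepsilon,\tau)$ and $(\tau,\tau+\varepsilon)$. For a given side, take the blocks that start in it with $|Y_f|\le N^{1/4}$. If there are any, their convex hull is a *zone* of $f$.

For a large constant $C$, call a skeleton *good* if the following hold.

- **(G1)** Each block contains at most $CB$ reactions, and $|x^N-x|\le N^{-1/3}$ at its endpoints.
- **(G2)** All times in a zone are at distance between $N^{-2/3}$ and $N^{-b}$ from its contact time. The phases of different zones are at least $N^{-2/3}$ from each other and from 0 and 1.
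- **(G3)** Each block outside the zones of $f$ starts with $|Y_f|>N^{1/4}$. The counter $Y_f$ has opposite signs at the two ends of each of its zones.

For a good skeleton and large $N$, we have $|Y_f|>N^{1/4}/2$ outside the zones of $f$ and at their endpoints. The *pattern* $\pi$ of a good skeleton lists the contact and side of each zone, in order of phase. It also determines the strip of each zone.

**Lemma 3** *The skeleton is good w.h.p. The probability of each pattern $\pi$ tends to a number $w_\pi$ of the form stated in Theorem 1. For generic contacts, one pattern has $w_\pi=1$.*

**Proof.** Property (G1) follows from (1) and (4).

Let $t'<t$. Given the Brownian motions up to time $t'$, the vector $V(t)$ is nondegenerate on $S$, because $\Phi(t,t)$ is the identity and all rates are positive. Also, two thresholds that vanish at the same point of $x_0+S$ have linearly independent gradients on $S$. It follows that almost surely the fluctuations are nonzero and pairwise distinct.

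By Skorokhod's representation, assume that $\sqrt N(x^N-x)\to V$ uniformly, almost surely. At a contact of order $m$,
$$\sqrt N\,f\big(x^N(\tau+sN^{-1/(2m)})\big)\longrightarrow c\,(s^m+\zeta)$$
locally uniformly in $s$. Moreover, $\sqrt N|f(x^N(t))|\ge\sqrt N|f(x(t))|-O(1)$ for all $t$. Therefore every time at which $|Y_f|\le2N^{1/4}$ has the form
$$\tau+(s+o(1))N^{-1/(2m)},\qquad s^m=-\zeta,\quad s\in\mathbb R.\tag{5}$$

The real roots $s$ are simple and nonzero, with at most one of each sign. Each forces a sign change of $Y_f$, and so by (G1) gives exactly one zone. This proves (G3).

Now take two zones whose contact times are congruent modulo 1. Either their orders differ, or their roots differ. In both cases (5) separates their phases by at least a constant times $N^{-1/2}$. It separates each zone from its contact time and from the integers in the same way. This proves (G2).

Finally, the relative order of 0 and the fluctuations determines which roots exist and, for large $N$, the order of the phases in (5). For generic contacts, there is one zone per contact and the phase order is fixed. The side is then irrelevant to the strip and to everything below, and we identify patterns that differ only in their sides. ∎

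### B.2 Marks

In each zone, write $Y=\pm Y_f$, with the sign chosen so that $Y$ passes from negative to positive. We regard $Y$ as a function of the position in the move sequence. Moves in other strips leave it unchanged.

The *entry* of a zone is its first position with $|Y|\le L$. For a zone of order at least 2, the *exit* is its last such position. Entries and exits are called *marks*. The phase of a mark is that of the move which enters or leaves $[-L,L]$. We have $Y=-L+O(1)$ at an entry and $Y=L+O(1)$ at an exit.

**Lemma 4** *W.h.p. the following hold.*

1. *In a zone of order 1, $Y$ stays positive once it has reached $L$ or more.*
2. *In a zone of higher order, the entry and exit lie in different columns.*
3. *Every mark is at least $L^{10}/N$ from the cuts, and the first and last columns have at least this width.*

**Proof.** Let $\Delta_\rho$ be the jump of $Y$ under reaction $\rho$. The drift $\sum_\rho a_\rho(x(\tau))\Delta_\rho$ is a constant multiple of the derivative of $f(x(t))$ at $\tau$. It is positive for order 1 and zero otherwise.

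(1) For small $\gamma>0$ and small $\varepsilon$, the process $e^{-\gamma Y}$ is a supermartingale on $[\tau-\varepsilon,\tau+\varepsilon]$, until $|x^N-x|$ exceeds $\varepsilon$. Start it at the first time in this interval with $Y\ge L$. The probability of a later visit to $Y\le0$ is at most $e^{-\gamma L}+o(1)$.

(2) For a good skeleton, the entry occurs at the first time in the relevant side with $|Y_f|\le L$. This is a stopping time. Each of the next $B^2$ reactions has conditional law within $O(N^{-b})$ of the law proportional to $a_\rho(x(\tau))$. So w.h.p. the counter agrees, for these steps, with a random walk of mean zero.

As $L=o(\sqrt B)$, Donsker's theorem shows that w.h.p. this walk takes both signs between steps $2CB$ and $B^2$. It therefore visits $[-L,L]$ in that range. By (G1) the visit is in a later block, and by (4) and (G2) it is in the same zone.

(3) W.h.p. the times of the marks are the first and last times in the relevant sides with $|Y_f|\le L$. These times do not depend on $U$. The failure probability is thus $O(L^{10}/B)+o(1)$. ∎

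### B.3 Rearrangement

Suppose that the skeleton is good and parts 2 and 3 of Lemma 4 hold. Define the *free segments* of the move sequence to be:

- the first column and the last column;
- for each entry, the moves after it in its column;
- for each exit, the moves before it in its column.

They lie in distinct columns. The *probe* of a free segment consists of its $L^3$ moves nearest to the mark, or to the corresponding end of the word. Its *limit phase* $\alpha$ is 0 for the first column, 1 for the last, and $\tau-k$ for a zone in strip $k$ with contact time $\tau$. Let $\mu_\alpha$ be the law on moves given by
$$\mu_\alpha(k,\rho)\propto a_\rho(x(k+\alpha)).$$
All its probabilities are positive and belong to $\mathbb K$.

Let $\mathcal G$ record the skeleton, the phases of all reactions, the positions of the marks, and all moves outside the free segments.

**Lemma 5** *On a $\mathcal G$-measurable event of probability $1-o(1)$, the conditional law of the probes is within $o(1)$, in total variation, of the law of independent strings of i.i.d. moves with their respective laws $\mu_\alpha$.*

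**Proof.** The data in $\mathcal G$ determine the multiset of moves in each free segment. Permute the moves inside these segments, keeping the phases fixed. The skeleton is unchanged. An entry depends only on the skeleton and the preceding moves of its zone, and an exit only on the skeleton and the following moves. So the marks are unchanged too. The traces compatible with $\mathcal G$ are therefore exactly these rearrangements.

The density of a trace is the product of the rates of its reactions, multiplied by $\exp(-\int_0^H\text{total rate}\,dt)$. A rearrangement affects a bounded number of blocks. They contain $O(B)$ reactions and have total length $O(B/N)$. Within them the concentrations change by $O(B/N)$, and elsewhere they do not change. The rates there are of order $N$, so each of the two factors in the density changes by a factor $\exp(O(B^2/N))$.

Up to an error $o(1)$, the free segments are thus independent uniform orderings of their multisets. By (4), w.h.p. each multiset has size $\Omega(L^{10})$ and frequencies within $O(L^{-4})$ of $\mu_\alpha$. Drawing $L^3$ moves from it without replacement differs from i.i.d. sampling under $\mu_\alpha$ by $O(L^6/L^{10}+L^3/L^4)=o(1)$. ∎

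## C Computing the Limit

### C.1 Local Factors

Fix a pattern with $w_\pi>0$, and number its zones $1,\dots,r$ in phase order. In each of the $r+1$ gaps around these zones, every strip has a constant label determined by $\pi$. Let $A_0,\dots,A_r$ be the corresponding alphabets, each with $H$ letters. Choose an eraser $e_j$ for $\eta(A_j^*)$, and a string of moves $z_j$ whose word over $A_j$ has image $e_j$.

In the columns of zone $j$, the letter of a move is determined by the move and the sign of $Y$ after it. It belongs to $A_{j-1}$ if $Y<0$ and to $A_j$ if $Y>0$. Write $\eta_y(\omega)$ for the image in $M$ of the word produced by a string of moves $\omega$ from the counter value $y$.

We now define independent random elements of $M$. Each uses its own i.i.d. moves $\omega_1,\omega_2,\dots$, drawn from the appropriate $\mu_\alpha$.

**Ends.** Reading letters in $A_0$ and $A_r$ respectively, set
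$$g_0=\lim_n\eta(\omega_1\cdots\omega_n)\,e_0,\qquad g_{r+1}=\lim_ne_r\,\eta(\omega_n\cdots\omega_1).$$
These sequences are constant once $z_0$, respectively $z_r$, has occurred.

**Order 1.** For a starting value $y<0$, set
$$g_j=\lim_ne_{j-1}\,\eta_y(\omega_1\cdots\omega_n)\,e_j.$$
The counter has positive drift, so it is eventually positive. The sequence is constant after a subsequent occurrence of $z_j$.

**Higher order.** A *loop* is a string of moves that takes the counter from 0 to 0. The images of loops under $\eta_0$ form a submonoid. Choose a loop $z^*$ whose image is an eraser for it.

Start at $y<0$, and stop at the first $n$ at which the walk completes a copy of $z^*$ begun at 0. This $n$ is finite almost surely, because a mean-zero walk with bounded jumps of gcd 1 is recurrent on $\mathbb Z$. Put $g_j^-=e_{j-1}\eta_y(\omega_1\cdots\omega_n)$.

Independently, generate a string $\omega'$ from right to left, with final counter value $y'>0$. Stop when it first begins with $z^*$ at counter value 0. Put $g_j^+=\eta_0(\omega')e_j$ and $g_j=g_j^-g_j^+$.

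**Lemma 6** *The laws of these elements converge as $y\to-\infty$ and $y'\to\infty$. All limiting probabilities are algebraic over $\mathbb K$.*

**Proof.** We treat a walk started at $y<0$. The backward walk is symmetric, and the ends are the simpler case without a counter.

*Convergence.* Fix $\ell$. By the renewal theorem for ladder heights [1, Ch. VIII], a walk with bounded jumps of gcd 1 and nonnegative drift has a limiting overshoot law over distant levels. So the value at which our walk first enters $[-\ell,\infty)$ converges in law as $y\to-\infty$.

With probability tending to 1 as $\ell\to\infty$, the string $z_{j-1}$ occurs after this time and before the counter becomes nonnegative. The eraser identity then removes all dependence on the earlier moves. Hence the laws are Cauchy as $y\to-\infty$.

*Algebraicity.* We use first-passage matrices [14] and definability over the reals, as in [5]. Consider a Markov chain on $\mathbb Z\times Q$ with kernel $P$. The first coordinate is the counter. The finite set $Q$ records the current product and, if needed, the last $|z^*|$ moves and a flag that freezes the product on stopping. Each probability of interest is a value of $h=\lim_nP^n\mathbf 1_D$, for some $D\subseteq Q$.

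For $0<\delta<1$, put $h_\delta=(1-\delta)\sum_n\delta^nP^n\mathbf 1_D$. Then $h_\delta\to h$ as $\delta\uparrow1$, and
$$h_\delta=(1-\delta)\mathbf 1_D+\delta Ph_\delta.\tag{6}$$

On the negative side, let level $\ell\ge0$ consist of the states with $\ell J<-y\le(\ell+1)J$. From any level $\ell\ge1$, the level changes by $-1$, $0$ or $1$, according to fixed matrices $P_{-1},P_0,P_1$. The discounted first-passage matrix $\Gamma_\delta$ to the preceding level is the least nonnegative solution of
$$\Gamma=\delta\,(P_{-1}+P_0\Gamma+P_1\Gamma^2).\tag{7}$$

Let $\bar h_\delta$ be the analogue of $h_\delta$ for the finite chain on $Q$ in which the counter is always treated as negative. The bounded function $h_\delta-\bar h_\delta$ is fixed by $\delta P$ on levels $\ell\ge1$. Optional stopping gives
$$(h_\delta-\bar h_\delta)|_\ell=\Gamma_\delta^{\,\ell}\,(h_\delta-\bar h_\delta)|_0.\tag{8}$$
The same construction applies on the positive side.

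Substitute (8) with $\ell=1$, for both sides, into the equations (6) with $|y|\le J$. This gives a finite linear system. It has a unique solution, since $\delta<1$ and the first-passage matrices are substochastic.

Thus $\Gamma_\delta$, $\bar h_\delta$ and $h_\delta|_0$ are first-order definable in the real ordered field, with parameters from $\mathbb K$. So are their limits $\Gamma$, $\bar h$ and $h|_0$ as $\delta\uparrow1$. The limit as $\ell\to\infty$ exists by the first part of the proof, and so equals its Abel limit. By (8), it is a coordinate of
$$\bar h+\lim_{\delta\uparrow1}(1-\delta)(I-\delta\Gamma)^{-1}(h-\bar h)|_0.\tag{9}$$
This is again definable. By the Tarski–Seidenberg theorem, a real number definable over $\mathbb K$ is algebraic over $\mathbb K$. ∎

### C.2 Proof of Theorem 1

Give $g_0,\dots,g_{r+1}$ their limiting laws, independently, and set
$$R_\pi=\Pr(g_0g_1\cdots g_{r+1}\in M_\phi).$$
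By Lemma 6, this number is algebraic over $\mathbb K$.

Condition on $\mathcal G$, with pattern $\pi$. By Lemma 5, we can couple the probes so that w.h.p. they are the first $L^3$ steps of the independent walks of Section C.1. The starting values are the actual counter values at the marks, which are $\mp L+O(1)$. The following then hold w.h.p.

- The first probe contains $z_0$, and the last contains $z_r$.
- The entry probe of zone $j$ contains $z_{j-1}$ before the counter becomes nonnegative.
- For order 1, the counter reaches $L$ within $O(L)$ steps, and $z_j$ occurs later in the probe. After reaching $L$, the ideal walk stays positive forever. By Lemma 4, the actual counter stays positive to the end of the zone.
- For higher order, the entry probe goes on to contain $z^*$ begun at 0. Indeed, the time to reach $[-J,J]$ is $O(L^2)$ in probability, and the further wait is bounded in probability. Symmetrically, the exit probe contains $z^*$ begun at 0, followed by $z_j$ after the last nonpositive counter value.

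Consequently $W$ factors as
$$W=W_0\,u_0\,W_1\,u_1\cdots W_r\,u_r\,W_{r+1},\qquad u_j\in A_j^*,$$
where $W_j$ ends, and $W_{j+1}$ begins, with the word of $z_j$ over $A_j$.

We claim that $\eta(W_j)=g_j$. For the ends and for order 1, this follows from the definitions and the eraser identity. For higher order, the part of $W_j$ between the two copies of $z^*$ is a loop. The eraser identity for loops removes it and leaves $g_j^-g_j^+$.

Since $e_j\eta(u_j)e_j=e_j=e_je_j$, we conclude that w.h.p.
$$\eta(W)=g_0g_1\cdots g_{r+1}.$$
As $L\to\infty$, Lemmas 1 and 6 show that the probability of $\phi$ given the pattern $\pi$ tends to $R_\pi$. Summing over the finitely many patterns and applying Lemma 3 gives (2). ∎

## D Proof of Theorem 2

It suffices to treat a unate formula. An *$\epsilon$-trace* is a set of positions $E\subseteq[0,H)$ with truth values for the predicates, subject to two conditions. The set $E$ contains 0 and meets every subinterval of length $\epsilon$. Each predicate agrees with the ODE except within $\epsilon$ of a contact of its threshold. For each $\epsilon>0$, the ODE with $E=[0,H)$ is an $\epsilon$-trace. By (1) and (4), so is the random trace w.h.p.

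A subformula is *settled* true (or false) at $u$ if there are $\epsilon>0$ and a neighborhood of $u$ on which it has that value in every $\epsilon$-trace. We prove the following by induction.

> Each subformula occurrence $\psi$ is settled on $[0,H-\#(\psi))$ except at finitely many *edges*, where it rises from false to true or falls from true to false. Each edge is congruent to a contact time. Its direction is that of $f(x(t))$ at this contact if $\psi$ lies under an even number of negations, and the opposite otherwise.

The theorem follows, since 0 is not congruent to a contact time.

The claim holds for predicates by unateness, and negation preserves it. By genericity, congruent edges of the two arguments of a binary connective have the same direction. We call this the *direction rule*. It gives the claim for $\wedge$ and $\vee$.

Let $\psi=\psi_1\mathbf U^t\psi_2$. We may assume $t>0$, since otherwise $\psi$ is equivalent to $\psi_2$. Below, "true" and "false" mean settled. By compactness and the density of $E$, we have two sufficient conditions.

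- **(T)** $\psi$ is true at $u$ if $\psi_2$ is true at $u$, or if for some $u'\in(u,u+t)$, $\psi_2$ is true at $u'$ and $\psi_1$ is true on $[u,u']$.
- **(F)** $\psi$ is false at $u$ if for some $u'\in[u,u+t]$, $\psi_2$ is false on $[u,u']$ and either $u'=u+t$ or $\psi_1$ is false at $u'$.

These apply at once if $\psi_2$ is true at $u$, or if both arguments are false there. If $\psi_1$ is true and $\psi_2$ is false at $u$, scan to the first edge of either in $(u,u+t)$. It is a rise of $\psi_2$ or a fall of $\psi_1$, and by the direction rule it is not both. So (T) or (F) applies, with $u'$ just beyond it. If there is no such edge, (F) applies unless $\psi_2$ rises at $u+t$.

Three cases remain. In each, $u$ is congruent to a contact time, so $\psi$ is settled just to the left and right of $u$.

1. *The scan ends with a rise of $\psi_2$ at $u+t$.* Then $\psi_1$ does not fall there. Scanning from either side of $u$ shows that $\psi$ rises at $u$.

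2. *$\psi_2$ has an edge at $u$.* Then $\psi$ is true on the side where $\psi_2$ is true. If $\psi$ is false on the other side, it has an edge of the required direction. Otherwise $\psi_1$ is true on that other side, and hence at $u$ by the direction rule. If $\psi_2$ rises, (T) applies with $u'$ just right of $u$. If $\psi_2$ falls, the scan from just right of $u$ finds a rise of $\psi_2$ in $(u,u+t]$. The direction rule excludes $u+t$, so (T) again applies at $u$.

3. *$\psi_2$ is false at $u$ and $\psi_1$ has an edge there.* Then $\psi$ is false on the side where $\psi_1$ is false. If $\psi$ is true on the other side, it has an edge of the required direction. Otherwise (F) applies at $u$. For a fall, take $u'$ just right of $u$. For a rise, take the point found by scanning from just right of $u$, truncated at $u+t$.

This completes the induction. ∎

## E Proof of Theorem 3

*Every limit is rational.* There is at most one contact, and it has order 1. So each nonzero $w_\pi$ is $1/2$ or 1. Every move has probability $1/H$.

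The counter never decreases. Thus $P_1=0$ in (7) on the negative side, and $\Gamma_\delta=0$ on the positive side. All discounted quantities in the proof of Lemma 6 are therefore rational functions of $\delta$ over $\mathbb Q$. Their limits are rational, and so is (9). Hence every $R_\pi$ is rational.

*Every rational occurs.* Given $\tau_N>n$, the earlier reactions occur at independent uniform times in $(0,\tau_N)$. So the variables $\min(\xi_i,1)$, $1\le i\le n$, are exchangeable. W.h.p. they are distinct and less than 1. The relative order of $\xi_1,\dots,\xi_n$ is therefore asymptotically uniform.

For $1\le l\le n$, take the Boolean combination which says that at least $l$ of $\psi_{1n},\dots,\psi_{n-1,n}$ hold. By (3), its limit is $(n-l)/n$. It is unsatisfiable in continuous time, because each $\psi_{in}$ is. The formula $q\vee\neg q$ has limit 1.

*Hardness.* Given a propositional formula in $k$ variables, take $n=2k$ and substitute $\psi_{2i-1,2i}$ for the $i$th variable. This takes polynomial time. By (3), the substituted truth values converge to independent fair bits. The limit is the number of satisfying assignments divided by $2^k$, so computing it is #P-hard. ∎
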